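# The Optimal Lipschitz Rate for Iterated Fenchel Biconjugates and for Convex-Valued Selections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a family of positively homogeneous functions on a Euclidean space of dimension $d$, bounded on the unit ball and indexed by a metric space. We alternate the biconjugacy with the Lipschitz regularization of rate $\lambda$ in the parameter. After a number of steps depending only on $d$ and $\varepsilon$, the result lies between the greatest sublinear minorants of rates $\lambda$ and $(\sqrt d+\varepsilon)\lambda$. No interiority condition is needed, and $\sqrt d$ is optimal. We also show that the best constant in the Fefferman–Shvartsman finiteness principle, for Lipschitz selections of multifunctions with compact convex values, tends to $\sqrt d$ as the number of test points tends to infinity. The limit is $d^{1/p}$ in $\ell_p^d$ for $1\le p\le 2$, and its maximum over all normed spaces of dimension $d$ is $d$.

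*Keywords:* Biconjugate, finiteness principle, Hausdorff distance, Lipschitz selection, Minkowski difference, Steiner point, support function

*2020 Mathematics Subject Classification:* 26E25, 49J53, 52A20, 52A35, 54C65

Throughout, $X$ is a Euclidean space of dimension $d$, identified with its dual, $U$ is its closed unit ball and $S$ is its unit sphere. We write $H$ for the space of positively homogeneous functions $h:X\to\mathbb R$ with $\|h\|:=\sup_U|h|<\infty$, and $\mathcal K$ for the set of nonempty compact convex subsets of $X$. If $h_C$ denotes the support function of $C$, the Hausdorff distance on $\mathcal K$ is $d_H(C,D)=\|h_C-h_D\|$. Parameters range over an arbitrary metric space $(T,\rho)$. A map on $T$ *has rate* $\lambda$ if its Lipschitz constant is at most $\lambda$.

The biconjugate $h^{**}$ of $h\in H$ is the support function of $\partial h(0):=\{x:\langle x,\cdot\rangle\le h\}$. Penot [7] proved that $h\mapsto h^{**}$ is locally Lipschitzian where this set has nonempty interior, and deduced the stability of the Minkowski difference. His estimate deteriorates as the set becomes thin, and the conclusion can fail altogether. For instance, in the plane let
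$$C:=[-1,1]\times\{0\},\qquad D_t:=\{(x,|t|-tx):|x|\le1\}.$$
The family $h_t:=\min(h_C,h_{D_t})$ is Lipschitzian in $t\in\mathbb R$ and every $h_t^{**}$ is finite, but $\partial h_t(0)=\{(\operatorname{sign}t,0)\}$ for $t\ne0$.

We study what can be recovered without interiority. Given a family $h=(h_t)_{t\in T}$ in $H$ and $\lambda>0$, it is natural to restore convexity and the Lipschitz property in turn:
$$h^{[0]}_t:=h_t^{**},\qquad h^{[j]}_t:=\Big(\inf_{s\in T}\big(h^{[j-1]}_s+\lambda\rho(s,t)\|\cdot\|\big)\Big)^{**}.$$
Let $\operatorname{co}_\lambda h$ be the greatest family of finite sublinear functions which is majorized by $h$ and has rate $\lambda$ as a map from $T$ to $H$. Set $\operatorname{co}_\lambda h:=-\infty$ if there is no such family. We prove that
$$\operatorname{co}_\lambda h\ \le\ h^{[n]}\ \le\ \operatorname{co}_{(\sqrt d+\varepsilon)\lambda}h \tag{1}$$
for some $n$ depending only on $d$ and $\varepsilon$. No number of steps gives a factor smaller than $\sqrt d$.

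The question is tied to the following theorem of Fefferman and Shvartsman [5, Theorem 1.1], which had been conjectured by Brudnyi and Shvartsman.

**Finiteness principle.** *There is a constant $\gamma$, depending only on $d$, with the following property. If the restriction of $F:T\to\mathcal K$ to every set of at most $2^d$ points has a selection with rate $\lambda$, then $F$ has a selection with rate $\gamma\lambda$.*

The number $2^d$ is optimal, but $\gamma$ is left unspecified in [5]. Let $\gamma_N(X)$ be the best constant when sets of at most $N$ points are tested. It is nonincreasing in $N$, and we prove that
$$\lim_{N\to\infty}\gamma_N(X)=\sqrt d. \tag{2}$$
To our knowledge this limit had not been determined for any $d\ge2$.

Explicit constants in the plane are due to Shvartsman [11], [12]. In [11] the above iteration is studied for sets, under the name of balanced refinement. It is shown there that in dimension two, under the hypothesis of the finiteness principle, two steps with suitable rates yield a Lipschitzian multifunction. For Whitney's extension problem, the possibility of reaching the constant $1+\varepsilon$ with many test points was examined by Fefferman [2] and by Fefferman and Klartag [4].

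For $d\ge2$ the constant $\sqrt d$ exceeds the Lipschitz constant of the Steiner point, which is asymptotic to $\sqrt{2d/\pi}$ (see [8]). It is already forced by subsets of the real line, on which Lipschitzian multifunctions have selections with no loss. The reason is that the axes of a convex set may lie on $d$ different scales, each imposing a motion of its own. In our proof, a group of $k$ comparable axes contributes $\sqrt k$, the contributions are orthogonal, and passing from one grouping to another costs arbitrarily little.

## 1. Chains of multifunctions

A *chain of length $n$ and rate $\lambda$* is a sequence of maps $F_0,\dots,F_n:T\to\mathcal K$ such that
$$F_j(s)\subset F_{j-1}(t)+\lambda\rho(s,t)U\qquad(s,t\in T,\ 1\le j\le n). \tag{3}$$
In particular $F_j\subset F_{j-1}$. Both (1) and (2) rest on the next theorem, which is proved in Section 3.

**Theorem 1.1.** *For every $d$ and every $\varepsilon>0$ there is an integer $n(d,\varepsilon)$ with the following property. For any metric space $T$ and any chain $(F_j)$ on $T$ of rate $\lambda>0$ and length at least $n(d,\varepsilon)$, the multifunction $F_0$ has a selection with rate $(\sqrt d+\varepsilon)\lambda$.*

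Chains arise from finite subsets through Helly's theorem. The argument comes from [3] and [5, Section 3], and we recall it.

**Lemma 1.2.** *Suppose the restriction of $F:T\to\mathcal K$ to every set of at most $(d+2)^n$ points has a selection with rate $\lambda$. Then there is a chain of length $n$ and rate $\lambda$ with $F_0=F$.*

**Proof.** For $t\in T$ and a finite set $Z\subset T$, let $C(t,Z)$ be the set of values at $t$ of the selections of $F$ on $Z\cup\{t\}$ with rate $\lambda$. It is compact and convex. Put $N_0:=0$ and $N_{j+1}:=(d+1)N_j+1$, so that $N_{n+1}\le(d+2)^n$. For $j\le n$, let $F_j(t)$ be the intersection of the sets $C(t,Z)$ with $\operatorname{card}Z\le N_j$. Any $d+1$ of these sets meet by assumption, so $F_j(t)\neq\emptyset$ by Helly's theorem. Clearly $F_0=F$.

Let $x\in F_j(s)$, $t\in T$, and let $Z_0,\dots,Z_d$ have at most $N_{j-1}$ points each. Their union with $\{t\}$ has at most $N_j$ points. Hence there is a selection $f$ with rate $\lambda$, defined on this union and at $s$, with $f(s)=x$. The point $f(t)$ belongs to all the sets $C(t,Z_i)\cap(x+\lambda\rho(s,t)U)$. Helly's theorem now gives (3). □

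We use the finiteness principle only in the next lemma. The size of its constant will not affect the final rate.

**Lemma 1.3.** *There is $\Gamma\ge1$, depending only on $d$, such that for any chain of length $q:=2^d$ and rate $1$ there is $G:T\to\mathcal K$ with rate $\Gamma$ satisfying $F_q\subset G\subset F_0$.*

**Proof.** Let $t_0\in T$, $x_0\in F_q(t_0)$, and let $Z\subset T$ have at most $q$ points. Take a minimal spanning tree of $Z\cup\{t_0\}$, rooted at $t_0$. Starting from $f(t_0):=x_0$ and using (3), assign to each vertex $t$ of depth $j$ a point $f(t)\in F_{q-j}(t)$, so that $f$ has rate $1$ along each edge. By minimality, every edge of the path joining two vertices $s,t$ has length at most $\rho(s,t)$. Thus $f$ has rate $q$.

The finiteness principle therefore applies to $F_0$ with its value at $t_0$ replaced by $\{x_0\}$. Taking $\gamma\ge1$, we get a selection of $F_0$ with rate $\Gamma:=q\gamma$ and value $x_0$ at $t_0$.

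The set of all selections of $F_0$ with rate $\Gamma$ is convex, and compact for pointwise convergence. Let $G(t)$ be the set of their values at $t$. Then $G$ has the required properties. □

## 2. Steiner points and sections of flat sets

For a linear subspace $V$ of $X$, let $P_V$ be the orthogonal projection onto $V$, $Q_V:=I-P_V$ and $U_V:=U\cap V$. If $\dim V=k\ge1$ and $h\in H$ is a Borel function, set
$$\sigma_V(h):=k\int_{S\cap V}h(u)\,u\,du\in V,$$
where $du$ is the uniform probability. For a unit vector $e\in V$ one has $\int\langle e,u\rangle^2du=1/k$, so the Cauchy–Schwarz inequality gives
$$\|\sigma_V(h)\|\le\sqrt k\,\|h\|. \tag{4}$$

The *Steiner point* of $K\in\mathcal K$ is $\operatorname{st}K:=\sigma_X(h_K)$. It commutes with isometries, does not depend on the ambient space, and lies in the relative interior of $K$ [10, Sections 1.7 and 5.4]. In particular $\sigma_V(h_K)=\operatorname{st}(P_VK)$. By (4), the map $\operatorname{st}$ has rate $\sqrt d$. The *width* of $K$ in the direction $e\in S$ is $h_K(e)+h_K(-e)$.

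**Lemma 2.1.** *For every $\vartheta>0$ there is $\kappa=\kappa(d,\vartheta)>0$ with the following property. Let $V\neq\{0\}$ be a subspace, let $r>0$, and let $K\in\mathcal K$ be contained in $V$. If $K$ has diameter at most $r$ and width at least $\vartheta r$ in every direction of $V$, then $\operatorname{st}K+2\kappa rU_V\subset K$.*

**Proof.** We may fix one subspace $V$ in each dimension and assume $r=1$, $\operatorname{st}K=0$. The sets under consideration then form a compact family by Blaschke's theorem. On this family the function $K\mapsto\min_{S\cap V}h_K$ is continuous and positive. □

For $K\in\mathcal K$ put
$$w_V(K):=\operatorname{diam}Q_VK,\qquad b_k(K):=\min_{\dim V=k}w_V(K).$$
Thus $\operatorname{diam}K=b_0\ge b_1\ge\dots\ge b_d=0$, and $|w_V-w_W|\le\|P_V-P_W\|\,b_0$.

The next lemma concerns sets which are nearly $k$-dimensional but not nearly $(k-1)$-dimensional. It will be essential that the error in (d) is quadratic in $\delta$.

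**Lemma 2.2.** *Let $1\le k\le d$, $\theta\in\,]0,1[$ and $0<\delta\le\theta/32$, and put $\alpha:=16\delta/\theta$. Let $K\in\mathcal K$ have diameter $r$ and satisfy $b_{k-1}(K)>\theta r$. Let $V$ be a subspace of dimension $k$ with $w_V(K)\le4\delta r$. Then:*

(a) *the width of $K$ in every direction of $V$ is at least $\theta r/2$;*

(b) *$\|P_V-P_W\|\le\alpha$ for every subspace $W$ of dimension $k$ with $w_W(K)\le4\delta r$;*

(c) *$\|z\|\le2\|P_Vz\|+2b_k(K)$ for every $z\in K-K$;*

(d) *$\|\operatorname{st}(P_VA)-P_V\operatorname{st}A\|\le2\sqrt d\,(b_k(K)+\alpha^2r)$ for every $A\in\mathcal K$ contained in $K$.*

**Proof.** (a) Let $e\in S\cap V$ and $V':=V\cap e^\perp$. Then
$$\theta r<w_{V'}\le w_V+h_K(e)+h_K(-e),$$
and $w_V\le\theta r/2$.

(b) By (a), $P_V(K-K)\supset(\theta r/2)U_V$. Given $e\in S\cap V$, choose $z\in K-K$ with $P_Vz=(\theta r/2)e$. Then
$$(\theta r/2)\|Q_We\|=\|Q_W(z-Q_Vz)\|\le8\delta r.$$
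Hence $\|Q_WP_V\|\le\alpha$, and likewise $\|Q_VP_W\|\le\alpha$. Now $P_V-P_W=P_VQ_W-Q_VP_W$. The two terms have norm at most $\alpha$, act on orthogonal components and have orthogonal ranges. This proves (b).

In the rest of the proof, $W$ is a subspace of dimension $k$ with $w_W=b_k$. By (b), $\|P_V-P_W\|\le\alpha\le1/2$.

(c) We have $\|z\|\le\|P_Wz\|+b_k\le\|P_Vz\|+\frac12\|z\|+b_k$.

(d) After a translation we may assume $0\in A$. Then $B:=P_WA$ satisfies $B\subset rU_W$ and $d_H(A,B)\le b_k$. For $x\in W$ one has
$$(1-\alpha^2)\|x\|^2\le\|P_Vx\|^2\le\|x\|^2.$$
The polar decomposition of $P_V|_W$ thus provides a linear isometry $O:W\to V$ with $\|P_V|_W-O\|\le\alpha^2$. It follows that $d_H(P_VA,OB)\le b_k+\alpha^2r$. Since $\operatorname{st}(OB)=O\operatorname{st}B$ and $\operatorname{st}B\in rU_W$, we get
$$\|\operatorname{st}(P_VA)-O\operatorname{st}B\|\le\sqrt d\,(b_k+\alpha^2r),\qquad\|O\operatorname{st}B-P_V\operatorname{st}A\|\le\alpha^2r+\sqrt d\,b_k .$$
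Adding these inequalities gives (d). □

We also need a stability estimate under an interiority condition, as in [7], but with the condition imposed only on a projection. The proof is the classical argument of Robinson [9].

**Lemma 2.3.** *Let $K\in\mathcal K$, $y\in V$ and $\tau>0$ satisfy $y+\tau U_V\subset P_VK$. Then for every $x\in K$ there is $x'\in K$ such that*
$$P_Vx'=y,\qquad\|Q_V(x'-x)\|\le\tau^{-1}w_V(K)\,\|P_Vx-y\|.$$

**Proof.** We may assume $a:=\|P_Vx-y\|>0$. Choose $z\in K$ with $P_Vz=y-(\tau/a)(P_Vx-y)$, and set $x':=(\tau x+az)/(\tau+a)$. Then $P_Vx'=y$ and $x'-x=a(\tau+a)^{-1}(z-x)$. □

## 3. Construction of the selection

We prove Theorem 1.1 by induction on $d$, the case $d=0$ being trivial. In this section $d\ge1$, and the theorem is assumed in all smaller dimensions.

Let $\Gamma$ be as in Lemma 1.3 and fix $\beta\in\,]0,1[$. A chain $(F_j)$ of rate $1$ is said to be *framed* by $G:T\to\mathcal K$ if $G$ has rate $\Gamma$ and every $F_j(t)$ is contained in $G(t)$ and contains a translate of $\beta G(t)$. We then write
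$$r(t):=\operatorname{diam}G(t),\qquad w_V(t):=w_V(G(t)),\qquad b_k(t):=b_k(G(t)).$$
All these functions have rate $2\Gamma$.

Given a framed chain of length $2J$, consider the Minkowski averages
$$A:=\frac1J\sum_{j=J+1}^{2J}F_j,\qquad A':=\frac1J\sum_{j=J}^{2J-1}F_j .$$
They satisfy $F_{2J}\subset A\subset A'\subset F_J$ and $A(t)\subset A'(s)+\rho(s,t)U$. Moreover
$$\|h_{A'(t)}-h_{A(t)}\|=J^{-1}\|h_{F_J(t)}-h_{F_{2J}(t)}\|\le r(t)/J.$$
The upper semicontinuous function
$$\varphi_t:=\inf_{s\in T}\big(h_{A'(s)}+\rho(s,t)\|\cdot\|\big)$$
lies between $h_{A(t)}$ and $h_{A'(t)}$, and the map $t\mapsto\varphi_t\in H$ has rate $1$. Set $g_V(t):=\sigma_V(\varphi_t)$ and $g:=g_X$. By (4),
$$g_V\text{ has rate }\sqrt{\dim V},\qquad\|g_V-\operatorname{st}(P_VA)\|\le\sqrt d\,r/J. \tag{5}$$

Thus $g$ has the desired rate, but it may miss $G$ where $G$ is thin. We correct it successively on the sets
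$$T(k,\theta):=\{t\in T:b_{k-1}(t)>\theta r(t)\}.$$

**Proposition 3.1.** *Let $1\le k\le d$ and $\theta,\eta\in\,]0,1[$. There is $J_0$, depending only on $d,\beta,k,\theta,\eta$, with the following property. For every $J\ge J_0$ and every chain of length $2J$ framed by $G$, the restriction of $G$ to $T(k,\theta)$ has a selection $f$ with rate $\sqrt d+\eta$ such that $\|f-g\|\le\eta r$.*

**Proof.** We use descending induction on $k$. If $k<d$, we assume the statement for $k+1$ and all values of $\theta$ and $\eta$. If $k=d$, no such assumption is needed.

Put $T':=T(k,\theta)$ and note that $r>0$ on $T'$. Let $\kappa:=\kappa(d,\beta\theta/2)$ be given by Lemma 2.1. The letter $c$ denotes constants which depend only on $d,\beta,\theta$ and may change from line to line. Let $\delta>0$ satisfy $\delta\le\theta/32$ and $\delta^2\le\kappa$. It will be fixed at the end, in terms of $d,\beta,\theta,\eta$. We require that
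$$J\ge\sqrt d\,\delta^{-2},\qquad J\ge n(d-k,\delta),$$
and, if $k<d$, that $J$ be at least the threshold associated with $(k+1,\delta^2/2,\delta^3)$. Finally set
$$m:=b_k+\delta^2r.$$
This function has rate $4\Gamma$, and $0<m\le2r$ on $T'$.

*Step 1: selections where $G$ is flat.* For a subspace $V$ of dimension $k$, let
$$T_V:=\{t\in T':w_V(t)<4\delta r(t)\}.$$
We claim that $G$ has a selection $f_V$ on $T_V$ such that
$$f_V\text{ has rate }\sqrt d+c\delta,\qquad\|f_V-g\|\le cm. \tag{6}$$

Let $t\in T_V$. The set $A(t)$ contains a translate of $\beta G(t)$. By Lemma 2.2(a), $P_VA(t)$ therefore has width at least $\beta\theta r(t)/2$ in every direction of $V$. By (5), $\|g_V-\operatorname{st}(P_VA)\|\le\delta^2r\le\kappa r$. Lemma 2.1 then yields
$$g_V(t)+\kappa r(t)U_V\subset P_VA(t)\subset P_VF_j(t)\qquad(0\le j\le J).$$
In particular, the compact convex sets
$$E_j(t):=\{Q_Vx:\ x\in F_j(t),\ P_Vx=g_V(t)\}\subset V^\perp\qquad(0\le j\le J)$$
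are nonempty.

Let us check that they form a chain on $T_V$. Let $s,t\in T_V$, $1\le j\le J$, and let $x\in F_j(s)$ satisfy $P_Vx=g_V(s)$. There is $x_1\in F_{j-1}(t)$ with $\|x_1-x\|\le\rho(s,t)$, and then
$$\|P_Vx_1-g_V(t)\|\le(1+\sqrt d)\rho(s,t).$$
Lemma 2.3 provides $x'\in F_{j-1}(t)$ with $P_Vx'=g_V(t)$ and
$$\|Q_V(x'-x)\|\le\Big(1+\frac{4\delta}{\kappa}(1+\sqrt d)\Big)\rho(s,t).$$
So $(E_j)$ is a chain of length $J$ and rate $1+c\delta$ in a space of dimension $d-k$.

By Theorem 1.1 in that dimension, $E_0$ has a selection $e_V$ with rate $\sqrt{d-k}+c\delta$. Then $f_V:=g_V+e_V$ is a selection of $F_0\subset G$. Its two components are orthogonal, so it has rate
$$\big(k+(\sqrt{d-k}+c\delta)^2\big)^{1/2}\le\sqrt d+c\delta.$$

The vector $z:=f_V-\operatorname{st}A$ belongs to $G-G$. By (5) and Lemma 2.2(d),
$$\|P_Vz\|\le\|g_V-\operatorname{st}(P_VA)\|+\|\operatorname{st}(P_VA)-P_V\operatorname{st}A\|\le cm.$$
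Lemma 2.2(c) gives $\|z\|\le cm$. Since $\|g-\operatorname{st}A\|\le\delta^2r$, claim (6) follows.

*Step 2: a selection where $G$ is not flat.* Let
$$T_*:=\{t\in T':b_k(t)>\delta^2r(t)/2\}.$$
This set is empty if $k=d$, and is contained in $T(k+1,\delta^2/2)$ otherwise. Hence $G$ has a selection $f_*$ on $T_*$ such that
$$f_*\text{ has rate }\sqrt d+\delta^3,\qquad\|f_*-g\|\le\delta^3r\le m. \tag{7}$$

*Step 3: a partition of unity.* Let $L:=\frac12\log(1/\delta)$. Define $\chi:T'\to[0,1]$ by
$$\chi:=\min\Big(1,\Big(1-\frac1L\log\frac{m}{2\delta^2r}\Big)_+\Big).$$
Logarithmic cut-offs serve a similar purpose in [2]. We have
$$\chi<1\ \Longrightarrow\ b_k>\delta^2r,\qquad\qquad\chi>0\ \Longrightarrow\ m<2\delta^{3/2}r. \tag{8}$$

Let $\mathcal N$ be a maximal $\delta$-separated set of $k$-dimensional subspaces for the distance $\|P_V-P_W\|$. It is finite. For $V\in\mathcal N$ define on $T'$
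$$\psi_V:=\Big(3-\frac{w_V}{\delta r}\Big)_+,\qquad\omega_V:=\frac{\psi_V}{\max\big(1,\sum_{W\in\mathcal N}\psi_W\big)} .$$
If $\chi(t)>0$, then $b_k(t)\le\delta r(t)$ by (8). Some $V\in\mathcal N$ then satisfies $w_V(t)\le2\delta r(t)$, so that $\sum_V\omega_V(t)=1$. Consequently the functions
$$p_V:=\chi\,\omega_V\quad(V\in\mathcal N),\qquad p_*:=1-\chi$$
are nonnegative and have sum $1$ on $T'$. For each $i\in\mathcal N\cup\{*\}$, the function $p_i$ vanishes outside $T_i$.

Fix $t\in T'$. By Lemma 2.2(b), the projections $P_V$ with $\psi_V(t)>0$ lie in a ball of radius $16\delta/\theta$ of the space of operators on $X$. They are $\delta$-separated, so a comparison of volumes shows that there are at most $(1+32/\theta)^{d^2}$ of them. This bound does not depend on $\delta$.

Since $w_V\le r$, for $s,t\in T'$ we have
$$\Big|\frac{w_V(s)}{r(s)}-\frac{w_V(t)}{r(t)}\Big|\le\frac{|w_V(s)-w_V(t)|+|r(s)-r(t)|}{r(t)}\le\frac{4\Gamma\rho(s,t)}{r(t)} .$$
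The radial retraction onto the unit ball of $\ell_1$ has rate $2$. Therefore
$$\sum_V|\omega_V(s)-\omega_V(t)|\le\frac{c\,\rho(s,t)}{\delta\,r(t)} .$$

Suppose now that $m(t)\le m(s)$. Then $r(s)$ and $r(t)$ are both at least $m(t)/2$. The inequality $|\log a-\log a'|\le|a-a'|/\min(a,a')$ gives
$$|\chi(s)-\chi(t)|\le\frac{8\Gamma\rho(s,t)}{L\,m(t)} .$$
Moreover,
$$\sum_i|p_i(s)-p_i(t)|\le2|\chi(s)-\chi(t)|+\chi(t)\sum_V|\omega_V(s)-\omega_V(t)|,$$
and $\chi m\le2\delta^{3/2}r$ by (8). Combining these estimates, we obtain
$$m(t)\sum_i|p_i(s)-p_i(t)|\le c\,(L^{-1}+\delta^{1/2})\,\rho(s,t)\qquad\text{if }m(t)\le m(s). \tag{9}$$

*Step 4: patching.* Put $u_i:=f_i-g$ on $T_i$ and $u_i:=0$ on $T'\setminus T_i$. Set
$$f:=g+\sum_ip_iu_i .$$
The point $f(t)$ is a convex combination of those $f_i(t)$ for which $p_i(t)>0$, so $f(t)\in G(t)$. By (6), (7) and (8), we have $\|f-g\|\le c\delta^{3/2}r$.

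Let $s,t\in T'$, labelled so that $m(t)\le m(s)$, and write $\rho:=\rho(s,t)$. Then
$$f(s)-f(t)=\sum_ip_i(s)\big[(g+u_i)(s)-(g+u_i)(t)\big]+\sum_i\big(p_i(s)-p_i(t)\big)u_i(t).$$
Since $\|u_i(t)\|\le cm(t)$ for all $i$, (9) bounds the norm of the second sum by $c(L^{-1}+\delta^{1/2})\rho$.

In the first sum, consider an index $i$ with $p_i(s)>0$, so that $s\in T_i$. If $t\in T_i$, the bracket has norm at most $(\sqrt d+c\delta)\rho$ by (6) or (7). If $t\notin T_i$, its norm is at most $\sqrt d\,\rho+\|u_i(s)\|$, and there are two cases.

- Suppose $i=V$. The function $4\delta r-w_V$ has rate $4\Gamma$, exceeds $\delta r(s)$ at $s$, and is nonpositive at $t$. Hence $\delta r(s)\le4\Gamma\rho$. By (6) and (8), $\|u_V(s)\|\le c\delta^{3/2}r(s)\le c\delta^{1/2}\rho$.
- Suppose $i=*$. The function $b_k-\delta^2r/2$ has rate $4\Gamma$, exceeds $\delta^2r(s)/2$ at $s$ by (8), and is nonpositive at $t$. Hence $\delta^2r(s)\le8\Gamma\rho$. By (7), $\|u_*(s)\|\le8\Gamma\delta\rho$.

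Altogether, $f$ has rate $\sqrt d+c(L^{-1}+\delta^{1/2})$. The constants $c$ depend neither on $\delta$ nor on $J$, and $L\to\infty$ as $\delta\to0$. It remains to fix $\delta$ small enough, and then $J_0$ according to the requirements made at the beginning. □

**Proof of Theorem 1.1.** Rescaling $\rho$, we may assume $\lambda=1$. Choose $\beta,\eta\in\,]0,1[$ such that
$$(\sqrt d+2\Gamma\eta)(1+\beta\Gamma)\le\sqrt d+\varepsilon.$$
Let $J$ be an integer at least equal to the threshold of Proposition 3.1 for $k=1$, $\theta=1/2$ and this $\eta$. Put $q:=2^d$ and $n(d,\varepsilon):=q+2J$.

Given a chain of at least this length, take $G$ from Lemma 1.3 and set
$$F'_j:=(1-\beta)F_{q+j}+\beta G\qquad(0\le j\le2J).$$
This is a chain of rate $1+\beta\Gamma$. For the metric $\rho':=(1+\beta\Gamma)\rho$ it has rate $1$ and is framed by $G$. Let $g$ be the associated map.

Since $T(1,1/2)=\{r>0\}$, Proposition 3.1 gives a selection $f$ of $G$ on this set, with rate $\sqrt d+\eta$ for $\rho'$ and with $\|f-g\|\le\eta r$. If $r(t)=0$, then $G(t)=\{g(t)\}$ by (5), and we put $f(t):=g(t)$. When $r(s)>0=r(t)$, we have
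$$\|f(s)-f(t)\|\le\eta r(s)+\sqrt d\,\rho'(s,t)\le(\sqrt d+2\Gamma\eta)\rho'(s,t).$$
Hence $f$ is a selection of $G\subset F_0$ on all of $T$, with rate $\sqrt d+\varepsilon$ for $\rho$. □

## 4. Optimality

In the following example each coordinate is forced to oscillate on its own scale. A set of $N$ points cannot detect that the oscillations take place simultaneously.

**Proposition 4.1.** *Let $v_1,\dots,v_d$ be a basis of unit vectors of a normed space $Y$, let $N\ge1$ and let $\lambda>1$. There are a finite set $T\subset[0,1]$ and a multifunction $F$ on $T$, with nonempty compact convex values in $Y$, such that:*

(a) *the restriction of $F$ to every set of at most $N$ points has a selection with rate $\lambda$;*

(b) *if $Y=\ell_p^d$ with its canonical basis, and $F$ has a selection with rate $\mu$, then $\mu\ge d^{1/p}$;*

(c) *if $\|\cdot\|\le\|\cdot\|_Y$ is a Euclidean norm, and $F$ has a selection with rate $\mu$ in $Y$, then $\mu^2\ge\sum_i\operatorname{dist}(v_i,Y_{i-1})^2$. Here $Y_i:=\operatorname{span}(v_1,\dots,v_i)$ and the distances are Euclidean.*

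**Proof.** Choose an even integer $M>N$ so large that $a+d/M\le\lambda$, where $a:=(1-N/M)^{-1}$. Put $\delta_i:=M^{-2(i-1)}$ and $T:=[0,1]\cap\delta_d\mathbb Z$. Define $F(t):=\sum_iI_i(t)v_i$, where
$$I_i(t):=\begin{cases}\{0\}&\text{if }t/\delta_i\text{ is an even integer},\\ \{\delta_i\}&\text{if }t/\delta_i\text{ is an odd integer},\\ [0,\delta_i]&\text{otherwise}.\end{cases}$$

(a) Let $Z\subset T$ have at most $N$ points. Call a *gap* an interval between two consecutive points of $Z$. For $s,t\in Z$, let $\rho_i(s,t)$ be the total length of those gaps between $s$ and $t$ which are longer than $\delta_i/M$. This is a pseudometric, and
$$|s-t|-N\delta_i/M\le\rho_i(s,t)\le|s-t|.$$
Let $Z_i:=Z\cap2\delta_i\mathbb Z$ and
$$x_i(t):=\min\big(\delta_i,\ a\,\rho_i(t,Z_i)\big),$$
with $\rho_i(t,\emptyset)=\infty$. If $t/\delta_i$ is an odd integer, then $\rho_i(t,Z_i)\ge\delta_i/a$. It follows that $x_i(t)\in I_i(t)$ for all $t\in Z$.

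Consider a gap of length $l$. Since $l\ge\delta_d$, there is a least index $i$ with $l>\delta_i/M$. Across this gap, $x_j$ does not change if $j<i$, and $x_i$ changes by at most $al$. For $j>i$, the change of $x_j$ is at most $\delta_j\le\delta_i/M^2\le l/M$. Summing over gaps, we see that $\sum_ix_iv_i$ has rate $a+d/M\le\lambda$ on $Z$.

Now let $f$ be a selection of $F$ with rate $\mu$. Extend it to $[0,1]$ by affine interpolation, so that $\|f'\|_Y\le\mu$ almost everywhere.

(b) Each coordinate of $f$ has total variation at least $1$. Hence
$$d\le\int_0^1\|f'\|_1\le d^{1-1/p}\mu.$$

(c) Let $D_0:=0$, and for $i\ge1$ let $D_i$ be obtained by averaging $f'$ over each interval of the grid $\delta_i\mathbb Z$. At the points of this grid, the coordinates of $f$ of index greater than $i$ vanish. Thus $D_i$ takes its values in $\pm v_i+Y_{i-1}$, and so does $D_i-D_{i-1}$. These differences are orthogonal in $L^2$ and their sum is $f'$. Therefore
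$$\mu^2\ge\int_0^1\|f'\|^2=\sum_i\int_0^1\|D_i-D_{i-1}\|^2\ge\sum_i\operatorname{dist}(v_i,Y_{i-1})^2.\qquad\square$$

## 5. Applications

We begin with the finiteness principle. Let $Y$ be a normed space of dimension $d\ge1$. Consider the multifunctions on arbitrary metric spaces, with nonempty compact convex values in $Y$, whose restrictions to all sets of at most $N$ points have selections with rate $1$. Let $\gamma_N(Y)$ be the infimum of the numbers $\gamma$ such that each of these multifunctions has a selection with rate $\gamma$. Put
$$\gamma_\infty(Y):=\lim_N\gamma_N(Y)=\inf_N\gamma_N(Y).$$

**Theorem 5.1.** *For the Euclidean space $X$ of dimension $d$ one has $\gamma_\infty(X)=\sqrt d$. More generally, $\gamma_\infty(\ell_p^d)=d^{1/p}$ for $1\le p\le2$. For every normed space $Y$ of dimension $d$,*
$$\sqrt{(d+1)/2}\ \le\ \gamma_\infty(Y)\ \le\ d,$$
*and the upper bound is attained by $\ell_1^d$.*

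**Proof.** Lemma 1.2 and Theorem 1.1 give $\gamma_N(X)\le\sqrt d+\varepsilon$ for $N\ge(d+2)^{n(d,\varepsilon)}$. If a Euclidean norm satisfies $\|\cdot\|\le\|\cdot\|_Y\le\Delta\|\cdot\|$, it follows that $\gamma_\infty(Y)\le\Delta\sqrt d$. One can take $\Delta=d^{1/p-1/2}$ for $\ell_p^d$ with $1\le p\le2$, and $\Delta=\sqrt d$ in general by John's theorem [6]. Proposition 4.1(a), (b) gives $\gamma_N(\ell_p^d)\ge d^{1/p}$ for every $N$.

For the general lower bound we choose a basis as in the Dvoretzky–Rogers lemma [1]. Let $\|\cdot\|$ be the Euclidean norm of the ellipsoid of least volume containing the unit ball of $Y$. By [6], one can write $I=\sum_jc_j\,u_j\otimes u_j$ with $c_j>0$, $\sum_jc_j=d$ and $\|u_j\|=\|u_j\|_Y=1$.

Suppose $v_1,\dots,v_{i-1}$ have been chosen, and let $Q$ be the orthogonal projection onto $Y_{i-1}^\perp$. Then $\sum_jc_j\|Qu_j\|^2=d-i+1$. So we can choose $v_i$ among the $u_j$ with $\|Qv_i\|^2\ge(d-i+1)/d$. These lower bounds add up to $(d+1)/2$, and Proposition 4.1(a), (c) concludes the proof. □

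We now return to the biconjugacy. The passage from selections to Lipschitzian multifunctions through a tree follows [5, Section 5].

**Theorem 5.2.** *For every $d\ge1$ and $\varepsilon>0$ there is $n$ such that (1) holds for every metric space $T$, every family $(h_t)_{t\in T}$ in $H$ and every $\lambda>0$. If $0<\gamma<\sqrt d$, there is no $n$ for which the inequality $h^{[n]}\le\operatorname{co}_{\gamma\lambda}h$ always holds, even on finite subsets of $\mathbb R$.*

**Proof.** By induction, $h^{[j]}_t$ is the support function of the possibly empty compact convex set $F_j(t)$, where
$$F_0(t):=\partial h_t(0),\qquad F_j(t):=\bigcap_{s\in T}\big(F_{j-1}(s)+\lambda\rho(s,t)U\big). \tag{10}$$
These sets satisfy (3). A family of sublinear minorants with rate $\lambda$ remains a minorant at each step of the iteration. This gives the first inequality in (1).

Let $N:=(d+2)^{n(d,\varepsilon)}$, $n:=N^2$ and $\mu:=(\sqrt d+\varepsilon)\lambda$. Given $t_0\in T$ and $x_0\in F_n(t_0)$, we must show that $\langle x_0,\cdot\rangle\le(\operatorname{co}_\mu h)_{t_0}$.

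Let $\widetilde T$ be the tree of finite sequences $(t_0,t_1,\dots,t_j)$ in $T$ with distinct consecutive terms, with root $o:=(t_0)$. Join each sequence to its predecessor by an edge of length $\rho(t_{j-1},t_j)$, and let $\tilde\rho$ be the path metric. The map $\pi:\widetilde T\to T$ giving the last term is onto and has rate $1$. Put $\widetilde F(o):=\{x_0\}$ and $\widetilde F:=F_0\circ\pi$ elsewhere.

Let $Z\subset\widetilde T$ have at most $N$ points. Write $a\wedge b$ for the last common ancestor of $a$ and $b$, and let
$$Z':=\{o\}\cup\{a\wedge b:a,b\in Z\}.$$
This set contains $Z$ and has at most $n+1$ points. Define $f$ on $Z'$ recursively, starting from $f(o):=x_0$. If $a\in Z'$ has $j\geq1$ strict ancestors in $Z'$, the nearest being $a'$, use (3) to choose $f(a)\in F_{n-j}(\pi(a))$ within $\lambda\tilde\rho(a,a')$ of $f(a')$. Since
$$\tilde\rho(a,b)=\tilde\rho(a,a\wedge b)+\tilde\rho(a\wedge b,b),$$
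the restriction of $f$ to $Z$ is a selection of $\widetilde F$ with rate $\lambda$.

By Lemma 1.2 and Theorem 1.1, $\widetilde F$ has a selection $\tilde f$ with rate $\mu$. The nonempty sets $K(t):=\tilde f(\pi^{-1}(t))$ are contained in $F_0(t)$. They satisfy $K(s)\subset K(t)+\mu\rho(s,t)U$, because a sequence ending at $s\neq t$ can be prolonged by $t$. Hence $h_{K(t)}\le(\operatorname{co}_\mu h)_t$ for all $t$. As $x_0\in K(t_0)$, (1) is proved.

Now let $\gamma<\sqrt d$ and $n$ be given. Choose $\lambda>1$ with $\gamma\lambda<\sqrt d$. Take $F$ from Proposition 4.1, with $Y=\ell_2^d$ and $N=(d+2)^n$, and put $h_t:=h_{F(t)}$. The chain given by Lemma 1.2 is contained, term by term, in the sets (10). So $h^{[n]}$ is finite.

If $\operatorname{co}_{\gamma\lambda}h$ were finite, $F$ would contain a map $T\to\mathcal K$ with rate $\gamma\lambda$. Running through the finite set $T\subset\mathbb R$ in increasing order and taking successive nearest points, we would get a selection of $F$ with rate $\gamma\lambda$. This contradicts Proposition 4.1(b). □

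Finally we consider the Minkowski difference $C\overset{*}{-}D:=\{x:x+D\subset C\}$, without the interiority assumption of [7, Proposition 2.6].

**Corollary 5.3.** *For $t\in T$, let $C(t)\in\mathcal K$, let $D(t)\subset X$ be nonempty and bounded, and let $h_t:=h_{C(t)}-h_{D(t)}$. Let $\Lambda$ be the infimum of the rates of the selections of $t\mapsto C(t)\overset{*}{-}D(t)$. Let $\lambda_n$ be the infimum of the numbers $\lambda>0$ for which $h^{[n]}_t$ is finite for all $t$. Then, with $\inf\emptyset=\infty$,*
$$\lambda_n\le\Lambda\le(\sqrt d+\varepsilon)\lambda_n\qquad\text{for }n\ge n(d,\varepsilon).$$

**Proof.** Since $C(t)$ is closed and convex, $\partial h_t(0)=C(t)\overset{*}{-}D(t)$. A selection with rate $\lambda$ belongs to all the sets (10), which gives the first inequality. If $h^{[n]}$ is finite, the sets (10) form a chain of length $n$ and rate $\lambda$, and Theorem 1.1 gives the second. □

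**Remark.** The nested choice of parameters in Section 3 gives no useful bound on $n(d,\varepsilon)$. For the minimal number of test points, our results give only the lower bound $\gamma_{2^d}(X)\ge\sqrt d$. We have not determined $\gamma_\infty(\ell_p^d)$ for $p>2$. Nor have we treated sets of bounded dimension in an infinite dimensional space, to which the finiteness principle of [5] also applies.
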